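# When an Eigengap Aligns Kernel K-means with Kernel PCA: A Sharp Smoothness Threshold on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a gap in the spectrum alone forces optimal kernel $K$-means centroids to nearly span the principal subspace of the feature space. Oglic & Gärtner (2017) relate the two subspaces by assuming, in addition to a gap, that singular vectors span the centroid subspace. For the Gaussian kernel, Matérn kernels of smoothness $\nu\ge1$, and every $K\ge3$, we construct planar data that satisfy this assumption and have an arbitrarily large eigenvalue ratio $\lambda_{K-1}/\lambda_K$. Nevertheless, $\lfloor K/3\rfloor$ principal directions are orthogonal to the centroid subspace. We then show that the threshold $\nu=1$ is exact. For Matérn kernels with $\nu<1$ on a ball in $\mathbb R^d$, including the Laplace kernel, the sine of the angle between the subspaces is at most $\Gamma\lambda_K/\lambda_{K-1}$, with $\Gamma$ independent of the data, the sample size, and $K$. This rate is optimal, and $\Gamma$ must depend on the dimension and the radius of the ball.

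## 1. Introduction

We study the relation between two ways of compressing a kernel matrix. Kernel principal component analysis (PCA) projects the data onto the leading singular vectors of the feature space and gives the best approximation of a given rank. The Nyström method with kernel $K$-means centroids as landmarks projects them onto the span of the cluster means. Ding & He (2004) and Xu et al. (2015) claimed that the two subspaces coincide, which would make the centroids optimal landmarks. Oglic & Gärtner (2017) refuted the general claim. Their Proposition 1 restores it under two conditions: the centroid subspace has a basis of left singular vectors, and the gap between $\lambda_{K-1}$ and $\lambda_K$ is sufficiently large.

The first condition is an exact algebraic requirement on the unknown optimal clustering. The natural improvement is to drop it and bound the angle between the subspaces in terms of the gap. We show by an example that this is impossible in general, and in particular for smooth kernels in the plane (Proposition 2). Our main result is that it is possible for rough kernels on bounded domains, with no loss in $K$ or in the sample size (Theorem 5). We do not assume that the data contain clusters. The central step is to prove that, for these kernels, an eigengap can only come from $K$ tight and separated groups of instances (Theorem 4).

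It follows that, under a large constant gap, the centroids are nearly optimal landmarks in every Schatten norm (Corollary 6). Two further examples show that the rates are optimal and that the restrictions on the domain are needed (Proposition 7). Section 4 discusses earlier work, and Appendix A contains the proofs.

## 2. Centroid and Principal Subspaces

This section defines the two subspaces, and then the kernels and clusterings to which our results apply.

Let the instance space $\mathcal X$ be a ball in $\mathbb R^d$. Let $h$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$ and feature map $\Phi$. Fix $K\ge2$ and a sample $X=(x_1,\dots,x_n)$ from $\mathcal X$ with more than $K$ distinct points. Repetitions are allowed, and all sums and cardinalities count them. We identify functions on $X$ with vectors in $\mathbb R^n$ and write $\mathbf e$ for the vector of ones.

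Let $\bar\Phi$ be the mean feature and put $\Psi v=\sum_iv_i(\Phi(x_i)-\bar\Phi)$. The centered kernel matrix $H=\Psi^*\Psi$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and optimal rank $(K-1)$ approximation $H_{K-1}$. We measure the gap by
$$\epsilon=\lambda_K/\lambda_{K-1}.$$

Let $E$ be the span of $\mathbf e$ and the top $K-1$ eigenvectors of $H$. For a clustering with cells $\mathcal P_1,\dots,\mathcal P_K$, let $F$ be the span of the cell indicators. Then $\mathcal U=\Psi E$ is the *principal subspace*, spanned by the top $K-1$ left singular vectors of $\Psi$. The *centroid subspace* $\mathcal S=\Psi F$ is spanned by the centered cell means. Writing $\Pi_V$ for the orthogonal projection onto $V$, we define two angles through the operator norm:
$$\sin\alpha=\|\Pi_E-\Pi_F\|,\qquad \sin\theta=\|\Pi_{\mathcal U}-\Pi_{\mathcal S}\| .$$
The Nyström approximation with the centered centroids as landmarks is $\tilde H=\Psi^*\Pi_{\mathcal S}\Psi$. We measure its error in the Schatten norms $\|\cdot\|_p$, $1\le p\le\infty$.

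We call $h$ *rough* if $\mathcal H$ is the $L_2$ Sobolev space $W^{d/2+\nu}(\mathbb R^d)$, with an equivalent norm, for some $0<\nu<1$. Matérn kernels of smoothness $\nu<1$ are rough (Wendland, 2005). The case $\nu=1/2$ is the Laplace kernel $\exp(-\|x-y\|/\sigma)$.

For a set $C$ of $K$ centers in $\mathcal H$, the clustering potential is
$$\phi(C)=\sum_{x\in X}\min_{c\in C}\|\Phi(x)-c\|^2 .$$
We call $C$ *stable* if replacing one center with the feature of an instance never brings the potential below $(1-\frac1{2n})\phi(C)$. A *stable clustering* assigns each instance to a nearest center of a stable set.

Every optimal kernel $K$-means clustering is stable. Stable clusterings can also be computed efficiently. The expected potential of kernel $K$-means++ samples is at most $8(\ln K+2)$ times the optimum (Arthur & Vassilvitskii, 2007). By Jensen's inequality, performing swaps that violate stability therefore ends after at most $2n\ln(8\ln K+16)$ swaps in expectation.

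## 3. Kernel K-means Centroids under an Eigengap

We first relate the two angles to the approximation error and give the counterexample for smooth kernels. We then turn to rough kernels, and end with examples that show the limits of the resulting bound.

The first statement is a standard fact about subspace iteration (cf. Halko et al., 2011).

**Proposition 1.** *If $\lambda_{K-1}>0$ and $\alpha<\pi/2$, then for all $p$*
$$\tan\theta\le\sqrt\epsilon\,\tan\alpha,\qquad \|H-\tilde H\|_p\le\frac{\|H-H_{K-1}\|_p}{\cos^2\alpha}.$$

The question is thus whether a gap makes the leading eigenvectors nearly constant on the cells. For smooth kernels it does not.

**Proposition 2.** *Let $h$ be a Gaussian kernel or a Matérn kernel with $\nu\ge1$. Let $d\ge2$, $K\ge3$, and $m=\lfloor K/3\rfloor$. There are planar sets of $K+m$ points in $\mathcal X$ with $\epsilon>0$ arbitrarily small and a unique optimal clustering, for which:*

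1. *$\mathcal S$ has a basis of $K-1$ left singular vectors of $\Psi$;*
2. *an $m$-dimensional subspace of $\mathcal U$ is orthogonal to $\mathcal S$, so $\theta=\pi/2$;*
3. *$\|H-\tilde H\|_p\ge\epsilon^{-1}\|H-H_{K-1}\|_p$ for all $p$.*

The example works because a smooth feature map is nearly affine at small scales. An affine dependence between nearby instances then creates a gap that is unrelated to clustering. Rough kernels exclude this, because their functions can be localized at any scale at a bounded cost in norm.

To make this precise, let $\rho(x,y)=\|\Phi(x)-\Phi(y)\|$ and $B(z,t)=\{x\in X:\rho(x,z)\le t\}$. All such balls are centered at instances. For a function $u$ on $X$, define the seminorm
$$[u]=\min\{\|f\|_{\mathcal H}:\ u-f\text{ is constant on }X\}.$$

**Proposition 3.** *Let $h$ be rough. There is a constant $L\ge2$, depending only on $h$ and $\mathcal X$, with the following properties. For $z\in X$ and $t>0$ there is a cutoff $\chi_{z,t}\colon X\to[0,1]$ that equals one on $B(z,t)$ and zero outside $B(z,Lt)$, and:*

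*(a) every ball of radius $t$ is covered by at most $L$ balls of radius $t/2$;*

*(b) $[(u-u(z))\chi_{z,t}]\le L[u]$ for every function $u$;*

*(c) $[\sum_ja_j\chi_{z_j,t_j}]^2\le L\sum_ja_j^2/t_j^2$ whenever $\rho(z_i,z_j)>L(t_i+t_j)$ for all $i\ne j$.*

We use roughness only through this proposition. Multiplying the kernel by a positive number preserves these properties with the same $L$, so we may normalize $\lambda_{K-1}=1$.

**Theorem 4.** *Let $h$ be rough, normalize $\lambda_{K-1}=1$, and put $\delta=\epsilon^{1/4}$. There are $\epsilon_0,\gamma,\kappa>0$, depending only on $L$, such that the following holds for $\epsilon\le\epsilon_0$. There are instances $z_1,\dots,z_K$ and radii $\tau_1,\dots,\tau_K>0$ with*
$$\rho(z_i,z_j)>\kappa\max(\tau_i,\tau_j)\qquad(i\ne j),\tag{1}$$
$$\frac{\gamma}{4\tau_j^2}\le|B(z_j,\delta\tau_j)|\le|B(z_j,\tau_j/2)|\le\frac4{\tau_j^2}.\tag{2}$$
*Moreover, if $y\in X$ and $t>0$ satisfy $\rho(y,z_j)>L(t+\delta\tau_j)$ for all $j$, then*
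$$|B(y,t)|\le L\epsilon/t^2 .\tag{3}$$

Thus the data consist of $K$ tight cores and a sparse remainder. We show that a stable clustering gives each core its own cell, and this yields the main result.

**Theorem 5.** *Let $h$ be rough. There is a constant $\Gamma$, depending only on $h$ and the ball $\mathcal X\subset\mathbb R^d$, with the following property. For every $K\ge2$ and every sample from $\mathcal X$ with more than $K$ distinct points, every stable clustering satisfies*
$$\sin^2\alpha\le\Gamma\,\frac{\lambda_K}{\lambda_{K-1}},\qquad \sin\theta\le\Gamma\,\frac{\lambda_K}{\lambda_{K-1}} .$$
*In particular, this holds for every optimal kernel $K$-means clustering.*

Together with Proposition 2, this shows that a Matérn kernel on a ball in dimension $d\ge2$ admits such a bound on $\theta$ if and only if $\nu<1$. Together with Proposition 1, it gives the following guarantee.

**Corollary 6.** *In the setting of Theorem 5, if $\Gamma\epsilon<1$, then for all $p$*
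$$\frac{\|H-\tilde H\|_p}{\|H-H_{K-1}\|_p}\le\frac1{1-\Gamma\epsilon}.$$

**Proposition 7.** *Let $h$ be rough.*

*(i) For $K=2$ there are samples from $\mathcal X$ with $\epsilon\to0$ whose optimal clusterings have $\sin^2\alpha=\Omega(\epsilon)$, $\sin\theta=\Omega(\epsilon)$, and relative error $1+\Omega(\epsilon)$ for all $p$.*

*(ii) Suppose also that $h$ is radial and vanishes at infinity. Any constant $\Gamma$ such that $\sin\theta\le\Gamma\epsilon$ for all optimal clusterings is at least $\frac12\sqrt{d-2}$ when $d\ge3$. In every fixed dimension, the least such constant tends to infinity with the radius of $\mathcal X$.*

## 4. Discussion

We begin with other conditions under which clusters and leading eigenvectors are known to agree. We then compare our bounds with the closest ones and state what remains open.

### 4.1. Related Approaches

Earlier results assume i) a distribution of a special form, ii) a mixture model, or iii) the existence of a good partition.

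In the first group, Tarpey et al. (1995) show that the optimal centers of an elliptical distribution span a leading eigenspace, possibly of dimension below $K-1$. In the second, Liu & Tan (2017) relate $K$-means and PCA for mixtures, while Schiebinger et al. (2015) and Cohen-Steiner & de Vitis (2019) analyze kernel embeddings of mixtures.

In the third group, Peng et al. (2015) show that the bottom eigenvectors of a graph Laplacian are close to combinations of cluster indicators when the next eigenvalue is large compared with the $K$-way expansion. Replacing the expansion with an eigenvalue through the higher-order Cheeger inequality (Lee et al., 2014) costs a square root and a factor that grows with $K$. Kwok et al. (2013) use an eigenvalue ratio alone to approximate a single eigenvector by a step function. To our knowledge, no earlier result bounds the angle to the $K$-means centroid subspace by the eigenvalue ratio alone, uniformly in the data and in $K$.

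Our proofs borrow several ideas. The bound on the mass of a ball in terms of the spectral embedding follows Lee et al. (2014). The descent through scales in Theorem 4 was inspired by operator norm localization and its use against ghost projections in coarse geometry (Chen et al., 2008; Roe & Willett, 2014). Comparing the cost of deleting a center with the gain from inserting one is familiar from local search (Kanungo et al., 2002) and quantization theory (Graf et al., 2012).

### 4.2. Bounds for K-means Centroids

The closest quantitative result is due to Meilă (2006). For a clustering with potential $\phi$, it gives
$$\sin^2\alpha\le\frac{\phi-\|H-H_{K-1}\|_1}{\lambda_{K-1}-\lambda_K}.$$
This holds for any data, but is informative only if the potential is already known to be near its spectral lower bound. The numerator also accumulates errors from all $K$ cells. Theorem 5 needs no information about the potential and has no such accumulation.

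In feature coordinates, Proposition 2 is an example for ordinary $K$-means. Hence the gap condition in Proposition 1 of Oglic & Gärtner (2017) cannot be a lower bound on $\lambda_{K-1}/\lambda_K$ that depends only on the sample size, the dimension, and $K$. Their explicit condition appears in an appendix that was not available to us, and we make no claim against it.

Their bound on the relative Frobenius error has order $\ln K(\sqrt{n-K}+\Theta_K)$, with a data-dependent term $\Theta_K$. It concerns sampled landmarks and needs neither roughness nor a gap. Corollary 6 needs both, and shows that swaps followed by averaging in the feature space then reach relative error $1+O(\epsilon)$ for the centered matrix.

### 4.3. Open Questions

The constant produced by our proof grows rapidly with the dimension and is far above the lower bound in Proposition 7. We have not determined its true dependence on the dimension or on the radius. Corollary 6 concerns landmarks in the feature space, which need not have preimages. For smooth kernels, Proposition 2 leaves out the cases $K=2$ and $d=1$.

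## A. Proofs

Throughout, $\Pi=\Pi_E$.

### Proof of Proposition 1

Since $\alpha<\pi/2$, we have $\dim F=K$. Let $v\in F$ be nonzero and orthogonal to $\mathbf e$. The vectors $\Psi\Pi v$ and $\Psi(I-\Pi)v$ are the components of $\Psi v$ in $\mathcal U$ and $\mathcal U^\perp$. They satisfy
$$\|\Psi\Pi v\|\ge\sqrt{\lambda_{K-1}}\,\|\Pi v\|>0,\qquad\|\Psi(I-\Pi)v\|\le\sqrt{\lambda_K}\,\tan\alpha\,\|\Pi v\|.$$
Hence $\dim\mathcal S=K-1$ and $\tan\theta\le\sqrt\epsilon\tan\alpha$.

The oblique projection $J$ onto $E^\perp$ along $F$ has norm $1/\cos\alpha$. As $(I-\Pi_{\mathcal S})\Psi$ vanishes on $F$,
$$(I-\Pi_{\mathcal S})\Psi=(I-\Pi_{\mathcal S})\,\Psi(I-\Pi)\,J .$$
Comparing singular values, the $j$th eigenvalue of $H-\tilde H$ is at most $\lambda_{K-1+j}/\cos^2\alpha$. ∎

### Proof of Proposition 2

Write $h(x,y)=1-\psi(\|x-y\|^2)$, where $\psi$ is strictly increasing. As $s\to0$, the function $\psi(s)$ is asymptotic to a positive multiple of $s$, or of $s\ln(1/s)$ when $\nu=1$. In both cases $\psi(as)/\psi(s)\to a$ for every $a>0$.

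Choose a plane through the center of $\mathcal X$ and fix $K-2m$ distinct interior sites on its horizontal axis. Replace $m$ of these sites $q$ with the rhombus
$$q+(2r,0),\quad q-(2r,0),\quad q+(0,r),\quad q-(0,r),$$
and keep the others as single points. This gives $n=K+m$ points. We let $r\to0$.

*The clustering.* For small $r$, the smallest distance is $2r$, and only the vertical diagonals attain it. A cell $\mathcal P$ costs
$$\frac2{|\mathcal P|}\sum_{\{x,y\}\subset\mathcal P}\psi(\|x-y\|^2)\ge(|\mathcal P|-1)\,\psi(4r^2),$$
with equality only for singletons and vertical diagonals. The unique optimal clustering therefore merges the $m$ vertical diagonals and nothing else.

Thus $F$ consists of the vectors that are even under reflection in the horizontal axis, and $F^\perp$ of the odd ones. The reflection commutes with $H$, so both spaces are spanned by eigenvectors. The kernel is strictly positive definite, so the null space of $H$ is $\mathbb R\mathbf e$. This proves claim 1.

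*Small eigenvalues.* The vector $v$ that equals $(1,1,-1,-1)$ on one rhombus and zero elsewhere satisfies
$$v^\top Hv=8\psi(5r^2)-2\psi(16r^2)-2\psi(4r^2)=o(\psi(r^2)).$$
Let $V$ be the span of these $m$ vectors. As $V+\mathbb R\mathbf e$ has codimension $K-1$, we get $0<\lambda_K=o(\psi(r^2))$.

*Large eigenvalues.* Consider the following $K$ vectors in $\mathcal H$: the mean feature at each site, and the feature difference along each diagonal divided by $\sqrt{\psi(r^2)}$. We claim that their Gram matrix is uniformly positive definite as $r\to0$. Otherwise, a sequence of combinations with unit coefficient vectors tends to zero.

The space $\mathcal H$ contains smooth functions with arbitrary values and gradients at the sites, namely polynomials times a suitable Gaussian. Testing against functions with vanishing gradients shows that the coefficients of the means tend to zero. If $\psi(s)/s$ has a finite limit, testing with arbitrary gradients shows the same for the differences. If $\nu=1$, unnormalized differences at distinct sites have inner product $O(r^2)=o(\psi(r^2))$, and the two at one site are orthogonal. The Gram matrix of the normalized differences then tends to a positive diagonal matrix, so their coefficients again tend to zero. This contradiction proves the claim.

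The site indicators and the differences along the diagonals form an orthogonal basis of $V^\perp$. Hence $v^\top Hv=\Omega(\psi(r^2))\|v\|^2$ on the $(K-1)$-dimensional space $V^\perp\cap\mathbf e^\perp$. It follows that $\lambda_{K-1}=\Omega(\psi(r^2))$ and $\epsilon\to0$.

This space contains $F^\perp$, so the $m$ odd eigenvalues exceed $\lambda_K$ for small $r$. Therefore $\Psi F^\perp\subset\mathcal U$, and $\Psi F^\perp$ is orthogonal to $\mathcal S$. This is claim 2. Finally, $H-\tilde H$ has $m$ eigenvalues that are at least $\lambda_{K-1}$, whereas $H-H_{K-1}$ has rank $m$ and operator norm $\lambda_K$. This is claim 3. ∎

### Proof of Proposition 3

Put $s=d/2+\nu$. In this proof, implied constants depend on $h$ and $\mathcal X$. Fix a smooth $\eta\colon\mathbb R^d\to[0,1]$ that equals one on the unit ball and is supported in the open ball of radius two. Let $\eta_{z,r}(x)=\eta((x-z)/r)$. Until the last paragraph, all radii are at most $\operatorname{diam}\mathcal X$.

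If the functions $\eta_{z_j,r_j}$ have disjoint supports, then for each fixed integer $k\ge0$
$$\Big\|\sum_ja_j\eta_{z_j,r_j}\Big\|_{W^k}^2=O\Big(\sum_ja_j^2r_j^{d-2k}\Big).$$
We interpolate these bounds, from weighted $\ell_2$ spaces to Sobolev spaces, between $k=0$ and $k=\lceil s\rceil$ (Bergh & Löfström, 1976). This gives
$$\Big\|\sum_ja_j\eta_{z_j,r_j}\Big\|_{\mathcal H}^2=O\Big(\sum_ja_j^2r_j^{-2\nu}\Big).\tag{4}$$

Next, there are constants $a,b>0$ such that
$$a\|x-y\|^\nu\le\rho(x,y)\le b\|x-y\|^\nu\qquad(x,y\in\mathcal X).\tag{5}$$
Indeed, $\rho(x,y)$ is the supremum of $|f(x)-f(y)|$ over the unit ball of $\mathcal H$. The lower bound follows from (4), applied to $\eta_{x,\|x-y\|/2}$. The upper bound follows from Fourier inversion and the Cauchy–Schwarz inequality, because $\int|e^{i\omega\cdot(x-y)}-1|^2\|\omega\|^{-2s}\,d\omega$ is a finite multiple of $\|x-y\|^{2\nu}$.

We now show that
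$$\|(f-f(z))\eta_{z,r}\|_{\mathcal H}=O(\|f\|_{\mathcal H}).\tag{6}$$
Let $\|f\|_{\mathcal H}=1$ and $g(x)=r^{-\nu}f(z+rx)$. By scaling, $\int\|\omega\|^{2s}|\hat g|^2=O(1)$. Split $g=g_0+g_1$ into the frequencies $\|\omega\|\le1$ and $\|\omega\|>1$. Then $\|g_1\|_{W^s}$ and $|g_1(0)|$ are $O(1)$.

Since $\nu<1$, the integral $\int_{\|\omega\|\le1}\|\omega\|^{2-2s}\,d\omega$ is finite. By Cauchy–Schwarz, all derivatives of $g_0$ of positive order are uniformly $O(1)$, and so is $g_0-g_0(0)$ on the support of $\eta$. Hence $\|(g-g(0))\eta\|_{W^s}=O(1)$. Undoing the scaling multiplies this norm by at most $\max(1,r)^s$, which proves (6).

Define $\chi_{z,t}$ as the restriction to $X$ of $\eta_{z,r}$ with $r=(t/a)^{1/\nu}$, and take $L\ge2b/a$ sufficiently large. By (5), the cutoff has the stated values, and the separation in (c) makes the supports disjoint in $\mathbb R^d$. Property (a) follows from (5) by a volume argument. Property (b) follows from (6), and (c) from (4). If $r>\operatorname{diam}\mathcal X$, the cutoff is constant on $X$ and must be the only member of a family in (c), so both properties are trivial. ∎

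### Proof of Theorem 4

In this proof and the next, implied constants depend only on $L$, and $\delta$ is sufficiently small in terms of $L$.

Since $\Psi^*f$ is the centered restriction of $f$ to $X$, we have $[u]^2=\sum_{\lambda_j>0}\langle u,v_j\rangle^2/\lambda_j$, where the $v_j$ are orthonormal eigenvectors of $H$. Therefore
$$[u]\le\|u\|\quad(u\in E),\qquad\operatorname{dist}(w,E)\le\delta^2[w]\quad\text{for every function }w.\tag{7}$$
Also $|u(x)-u(y)|\le[u]\rho(x,y)$, so every unit vector in $E$ is 1-Lipschitz with respect to $\rho$.

**Step 1: a local scale.** Define
$$\tau(z)=\max\{|u(z)|:\ u\in E,\ \|u\|=1\}.$$
This function is 1-Lipschitz, and it is at least $n^{-1/2}$ because $\mathbf e\in E$. The maximizing $u$ has modulus at least $\tau(z)/2$ on $B(z,\tau(z)/2)$, so
$$|B(z,\tau(z)/2)|\le4/\tau(z)^2.\tag{8}$$

Call $\chi=\chi_{z,t}$ *admissible* if $t\ge\delta\tau(z)$. For a unit vector $u\in E$, write $u\chi=(u-u(z))\chi+u(z)\chi$. Properties (b) and (c) give $[u\chi]\le L+\sqrt L/\delta$. Viewing an admissible $\chi$ as a multiplication operator, we obtain from (7) that
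$$\|(I-\Pi)\chi\Pi\|=O(\delta).\tag{9}$$

**Step 2: the cores.** By (a), there is an $N=O(1)$ such that every ball of radius $Lt$ is covered by $N$ balls of radius $t/2$. Put $\gamma=1/(2N)$ and $\kappa=\sqrt\gamma/8$. Call an instance $z$ *dense* if
$$|B(z,\delta\tau(z))|\ge\frac{\gamma}{4\tau(z)^2}.$$
Take a maximal, possibly empty, family $z_1,\dots,z_k$ of dense instances that satisfies (1) with $\tau_j=\tau(z_j)$. It satisfies (2) by (8). We will show that $k=K$.

The balls $B_j=B(z_j,L\delta\tau_j)$ are disjoint, and $|B_j|\le4/\tau_j^2$. Let $Q$ be the orthogonal projection onto the span of their indicators. For a function $w$ supported on $B_j$, the values of $\Pi w$ on $B_j$ are within $L\delta\tau_j\|w\|$ of its value at $z_j$. Hence
$$\operatorname{dist}(w,\mathbb R\mathbf 1_{B_j})\le\operatorname{dist}(w,E)+2L\delta\|w\|.\tag{10}$$

Let $b_j=\chi_{z_j,\delta\tau_j}$. By (7), (c), and (2), every $w=\sum_ja_jb_j$ satisfies
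$$\operatorname{dist}(w,E)^2\le L\delta^2\sum_ja_j^2/\tau_j^2=O(\delta^2)\|w\|^2 .$$
By (10), the angle between $b_j$ and $\mathbf 1_{B_j}$ is then $O(\delta)$. Different indices have disjoint supports, so the spans of the two families are also at angle $O(\delta)$. Thus
$$\|(I-\Pi)Q\|=O(\delta),\tag{11}$$
and in particular $k\le K$.

Let $\chi$ be admissible. By (9) and (11), the function $\chi\mathbf 1_{B_j}$ is within $O(\delta)\|\mathbf 1_{B_j}\|$ of $E$. By (10), it is within $O(\delta)\|\mathbf 1_{B_j}\|$ of $\mathbb R\mathbf 1_{B_j}$. These residuals have disjoint supports, so
$$\|(I-Q)\chi Q\|=O(\delta).\tag{12}$$

**Step 3: the part of $E$ that the cores miss.** Let $E'=E\cap\ker Q$. By (11), the operator $Q\Pi Q$ has an inverse of norm at most two on the range of $Q$. For every $w$, the vector $\Pi w-\Pi(Q\Pi Q)^{-1}Q\Pi w$ lies in $E'$, and so
$$\operatorname{dist}(w,E')\le3\operatorname{dist}(w,E)+2\|Qw\|.$$
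Apply this to $w=\chi u$, with $u\in E'$ and $\chi$ admissible. By (9) and the adjoint of (12),
$$\operatorname{dist}(\chi u,E')=O(\delta)\|u\|.\tag{13}$$

**Step 4: descent through scales.** Suppose that $E'\ne\{0\}$. Call a pair $(z,t)$ *loaded* if some unit vector $u\in E'$ satisfies $\sum_{x\in B(z,t)}u(x)^2\ge\gamma$. Every pair with $t$ sufficiently large is loaded.

Let $(z,t)$ be loaded, with witness $u$, and suppose that $t\ge\delta\tau(z)$. Then $\chi_{z,t}u$ has norm at least $\sqrt\gamma$ and is supported on $B(z,Lt)$. By (13), its projection onto $E'$ is nonzero and has at least half of its squared norm on this ball. By the choice of $N$, some pair $(z',t/2)$ is loaded. The new witness lies exactly in $E'$, so no error is carried to the next step.

Since $\tau\ge n^{-1/2}$, repetition leads to a loaded pair $(z,t)$ with $t<\delta\tau(z)$. Let $u$ be its witness and abbreviate $\tau=\tau(z)$. Then
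$$\gamma\le|B(z,\delta\tau)|\,(|u(z)|+\delta\tau)^2 .$$
As $|u(z)|\le\tau$, this shows that $z$ is dense. With (8), it also gives
$$|u(z)|\ge(\sqrt\gamma/2-\delta)\tau>\sqrt\gamma\,\tau/3 .$$
Hence $u$ is nonzero and of constant sign on $B(z,\sqrt\gamma\,\tau/3)$.

By maximality of the family, $\rho(z,z_j)\le\kappa\max(\tau,\tau_j)$ for some $j$. The Lipschitz property gives $\tau_j\le2\tau$, and therefore
$$B_j\subset B\big(z,(2\kappa+2L\delta)\tau\big)\subset B(z,\sqrt\gamma\,\tau/3).$$
But $u$ sums to zero on $B_j$, a contradiction. Thus $E'=\{0\}$, which gives $k\ge K$ and hence $k=K$.

**Step 5: sparsity.** Let $y$ and $t$ be as in (3). The $K+1$ cutoffs $b_1,\dots,b_K,\chi_{y,t}$ satisfy the separation in (c) and have disjoint supports. Some nonzero combination $w$ of them is orthogonal to $E$, so $\|w\|^2\le\epsilon[w]^2$ by (7).

By (c), one of the $K+1$ balls $B(z_j,\delta\tau_j)$ and $B(y,t)$ then has cardinality times squared radius at most $L\epsilon$. For each core this product is at least $\gamma\delta^2/4>L\epsilon$. The ball must therefore be $B(y,t)$. ∎

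### Proof of Theorem 5

By enlarging $\Gamma$, we may assume that $\epsilon$ is sufficiently small. Normalize $\lambda_{K-1}=1$ and apply Theorem 4. We first record that
$$t^2|B(y,t)|>4\delta^2\quad\Longrightarrow\quad\rho(y,z_j)\le2Lt\ \text{ for some }j.\tag{14}$$
Indeed, (3) gives an index with $\rho(y,z_j)\le L(t+\delta\tau_j)$. If $t<\delta\tau_j$, then $B(y,t)\subset B(z_j,\tau_j/2)$, and (2) contradicts the premise. Hence $t\ge\delta\tau_j$, and (14) follows.

**Step 1: every center owns a core.** Let $C=\{c_1,\dots,c_K\}$ be stable. We claim that there is a constant $\xi=\Omega(1)$ such that, after relabeling,
$$\|\Phi(z_j)-c_l\|\ge(1+\xi)\|\Phi(z_j)-c_j\|\qquad(l\ne j).\tag{15}$$

Let $D(x)$ be the distance from $\Phi(x)$ to $C$. The largest gain from adding an instance as a center is
$$g=\max_{y\in X}\sum_{x\in X}\big(D(x)^2-\rho(x,y)^2\big)_+ .$$
Since $g\ge\max_yD(y)^2\ge\phi(C)/n$, no swap lowers the potential by more than $g/2$.

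*Case $g\le\delta$.* If $D(z_j)\ge4\delta\tau_j$, then adding $z_j$ gains at least $D(z_j)^2/2$ at each point of $B(z_j,\delta\tau_j)$. By (2), it follows that $D(z_j)=O(\sqrt\delta\,\tau_j)$ for every $j$. By (1), the $z_j$ have distinct nearest centers, which we label $c_j$. Moreover, $\|\Phi(z_j)-c_l\|\ge\kappa\tau_j/2$ for $l\ne j$. This gives (15) with $\xi=1$.

*Case $g>\delta$.* Fix $j$ and let $D_j(x)$ be the distance from $\Phi(x)$ to the other centers. Deleting $c_j$ costs
$$G=\sum_{x\in\mathcal P_j}\big(D_j(x)^2-D(x)^2\big).$$
Swapping $c_j$ for the instance that attains $g$ lowers the potential by at least $g-G$. Hence $G\ge g/2>0$. In particular, the distance $\Delta$ from $c_j$ to the nearest other center is positive.

The margin $M(x)=D_j(x)-\|\Phi(x)-c_j\|$ is 2-Lipschitz on $X$. On $\mathcal P_j$ we have
$$0\le M\le\Delta,\qquad D_j\ge\Delta/2,\qquad D_j^2-D^2=M(2D+M).$$

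For $t\ge\Delta$, the shell $\{x\in\mathcal P_j:t<D(x)\le2t\}$ has diameter at most $4t$. It is covered by $O(1)$ balls of radius $t/2$, and by the definition of $g$ each of them contains at most $4g/(3t^2)$ points of the shell. The shell thus contributes $O(g\Delta/t)$ to $G$. Summing over dyadic shells, there is a constant $T\ge1$, depending only on $L$, such that the points with $D>T\Delta$ contribute at most $g/4\le G/2$. Consequently, the set $Y=\{x\in\mathcal P_j:D(x)\le T\Delta\}$ satisfies
$$\sum_{x\in Y}M(x)=\Omega(G/\Delta).\tag{16}$$

By (a), some ball of radius $\Delta/4$ contains $\Omega(|Y|)$ points of $Y$. As $D_j\ge\Delta/2$ on $Y$, swapping $c_j$ for the center of this ball lowers the potential by at least $\Omega(|Y|\Delta^2)-G$. This decrease is at most $g/2\le G$, so $|Y|=O(G/\Delta^2)$.

Hence, for a sufficiently small constant $\beta\in(0,1)$, the points with $M<\beta\Delta$ contribute at most half of the sum in (16). Since $M\le\Delta$, there are $\Omega(G/\Delta^2)$ points of $Y$ with $M\ge\beta\Delta$. Put $t=\beta\Delta/(8L)$. By (a), one of these points $y$ satisfies
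$$t^2|B(y,t)|=\Omega(G)=\Omega(\delta).$$
By (14), some $z\in\{z_1,\dots,z_K\}$ has $\rho(y,z)\le\beta\Delta/4$. It follows that
$$M(z)\ge\beta\Delta/2,\qquad\|\Phi(z)-c_j\|\le(T+1)\Delta .$$
So $c_j$ is the unique nearest center of $z$, and different centers receive different points $z$. This gives (15) with $\xi=\beta/(2T+2)$.

**Step 2: the cells follow the cores.** Put $e_j=\|\Phi(z_j)-c_j\|$. Let $x\in\mathcal P_j$, $l\ne j$, and $r=\rho(x,z_l)$. By (15),
$$(1+\xi)e_l-r\le\|\Phi(x)-c_j\|\le\|\Phi(x)-c_l\|\le e_l+r .$$
Thus $e_l\le2r/\xi$, and both middle terms are at most $(1+2/\xi)r$. Using (15) again, $\xi e_j\le\|c_j-c_l\|\le2(1+2/\xi)r$. With $A=(1+2/\xi)^2$, we conclude that
$$\rho(x,z_j)\le A\,\rho(x,z_l)\qquad\text{for all }x\in\mathcal P_j\text{ and all }l.\tag{17}$$

Put $\zeta=\kappa/(L(A+1))$. By (1), (17), and the triangle inequality,
$$\rho(x,z_l)>L\zeta\tau_l\qquad\text{for }x\notin\mathcal P_l.\tag{18}$$
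In particular, $B(z_j,L\zeta\tau_j)\subset\mathcal P_j$, and (2) gives $|\mathcal P_j|\ge\gamma/(4\tau_j^2)$.

Now let $r\ge\zeta\tau_j$ and $t=r/(2AL)$. Consider $x\in\mathcal P_j$ with $r<\rho(x,z_j)\le2r$. For every $l$, (17) gives $\rho(x,z_l)>2Lt$. Also $\rho(x,z_l)>\zeta\tau_l\ge2L\delta\tau_l$, by (18) if $l\ne j$ and by the choice of $r$ if $l=j$. Hence (3) applies to $B(x,t)$. All such points $x$ are covered by $O(1)$ of these balls, so there are $O(\epsilon/r^2)$ of them. Summing over $r=2^i\zeta\tau_j$, $i\ge0$, gives
$$|\mathcal P_j\setminus B(z_j,\zeta\tau_j)|=O(\epsilon/\tau_j^2).\tag{19}$$

**Step 3: the angles.** For $v=\sum_ja_j\mathbf 1_{\mathcal P_j}$, put $w=\sum_ja_j\chi_{z_j,\zeta\tau_j}$. The $j$th cutoff is supported in $\mathcal P_j$, and the family satisfies the separation in (c) by (1). Using (7), (19), and the lower bound on $|\mathcal P_j|$,
$$\operatorname{dist}(v,E)^2\le2\|v-w\|^2+2\epsilon[w]^2=O(\epsilon)\sum_j\frac{a_j^2}{\tau_j^2}=O(\epsilon)\|v\|^2 .$$
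Both $E$ and $F$ have dimension $K$, so $\sin^2\alpha=O(\epsilon)$. Proposition 1 now gives $\sin\theta=O(\epsilon)$. ∎

### Proof of Proposition 7

We use the standard fact that an optimal clustering of more than $K$ distinct points does not split copies of a point.

(i) Take two distinct points of $\mathcal X$. By continuity, the segment between them contains a third point whose feature is equidistant from theirs. The three features are affinely independent. In their plane they have coordinates $(-\ell,0)$, $(\ell,0)$, and $(0,q)$, with $\ell,q>0$.

Give them multiplicities $w$, $w$, and $1$. For large $w$, the principal subspace is the first axis and
$$\lambda_1=2w\ell^2,\qquad\lambda_2=\frac{2wq^2}{2w+1},\qquad\epsilon=\frac{q^2}{(2w+1)\ell^2}.$$
An optimal clustering joins the single point to one of the others, which gives
$$\tan\theta=\frac{q}{(2w+1)\ell}=\frac\ell q\,\epsilon .$$
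Proposition 1 then yields $\sin^2\alpha=\Omega(\epsilon)$. Both residuals have rank one, so for every $p$ the relative error is $\cos^2\theta+\epsilon^{-1}\sin^2\theta=1+\Omega(\epsilon)$.

(ii) First consider $2K$ orthonormal features $a_1,\dots,a_K,b_1,\dots,b_K$. Give each $a_j$ multiplicity $w\ge2$ and each $b_j$ multiplicity one. The nonzero eigenvalues of $H$ are $w$, $2w/(w+1)$, and $1$, with multiplicities $K-1$, $1$, and $K-1$. Thus $\epsilon=2/(w+1)$, and $\mathcal U$ consists of the combinations of the $a_j$ whose coefficients sum to zero.

An optimal clustering maximizes the sum over cells of $\sum_iw_i^2/\sum_iw_i$, where the $w_i$ are the multiplicities in the cell. If some cell contains no $a_j$, this sum is at most $(K-1)w+1$. Otherwise, every cell contains one $a_j$ and some number $l_j$ of the other features, and the sum is
$$\sum_j\frac{w^2+l_j}{w+l_j}.$$
By strict convexity, this is maximal exactly when one $l_j$ equals $K$, and it then exceeds $(K-1)w+1$. Up to relabeling, the optimal clustering therefore joins all the $b_j$ to $a_1$. Its centroid subspace contains
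$$\frac{wa_1+\sum_jb_j}{w+K}-\frac1{K-1}\sum_{j\ge2}a_j .$$
The components of this vector in $\mathcal U$ and $\mathcal U^\perp$ have squared norms
$$\frac K{K-1}\cdot\frac{(w+1)^2}{(w+K)^2}\qquad\text{and}\qquad\frac{2K}{(w+K)^2}.$$
Hence $\tan\theta\ge\epsilon\sqrt{(K-1)/2}$. Letting $w\to\infty$ forces $\Gamma\ge\sqrt{(K-1)/2}$.

For a radial kernel, the vertices of a regular simplex in $\mathbb R^{2K-1}$ have this centered kernel matrix up to a positive factor. Such a simplex fits in $\mathcal X$ for $K=\lfloor(d+1)/2\rfloor$, which gives $\Gamma\ge\frac12\sqrt{d-2}$.

In a fixed dimension, take $2K$ points on a line and let their spacing tend to infinity. Their kernel matrix tends to a multiple of the identity. For fixed $w$ there are finitely many clusterings, so every optimal one is eventually optimal for the limit. Both $\epsilon$ and $\theta$ then converge to the values of the orthonormal example. Since $w$ and $K$ are arbitrary, no single $\Gamma$ serves all radii. ∎
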